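# GLOBAL AND MINIMAX OPTIMALITY IN INDUCTIVE MATRIX COMPLETION WITH ARBITRARY OBSERVATION PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inductive matrix completion (IMC) estimates a rank-$r$ matrix of size $d\times d$ that links row features to column features. Existing guarantees on its local minima assume random sampling. We study an arbitrary fixed observation pattern $\Omega$, with Gaussian features and noise of variance $\nu^2$. Let $m_\Omega(N)$ be the number of observations that survive the worst deletion of $N$ rows and $N$ columns. We show that this number acts as the sample size once it exceeds a constant times $d(r+\log d)$. For $N$ of order $\sqrt r\,d$, every local minimum of the factorized least-squares objective on a trimmed pattern has squared error $O(\nu^2rd/m_\Omega(N))$, for any condition number. Without noise, every local minimum is the true solution. The minimax risk in the normalized trace norm has the same form, with $N$ of order $d$ in both the upper and the lower bound, and a convex program achieves this rate. The proofs rest on new lower isometry inequalities for measurements that share features. For the Frobenius inequality, we show that the factor $\sqrt r$ is necessary.

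**Index Terms**— inductive matrix completion, deterministic sampling, local minima, minimax risk, restricted isometry

## 1. INTRODUCTION

Matrix completion reconstructs a low-rank matrix from some of its entries, and it needs observations in every row and column [1]. Side information removes this need. In *inductive matrix completion (IMC)* [2, 3], row $i$ and column $j$ have known features $x_i,y_j\in\mathbb R^d$, and entry $(i,j)$ equals $x_i^TW^*y_j$ for an unknown matrix $W^*$ of rank at most $r$. The model has $O(rd)$ parameters, however large the number $n$ of rows and columns is.

One approach is trace-norm minimization. It succeeds with $O(rd\log d\log n)$ uniformly sampled entries under incoherence [2], and with $O(rd)$ measurements when every measurement has its own Gaussian features [4]. A cheaper approach writes $W=UV^T$ and searches over the factors. From a spectral initialization, such methods converge with a sample size that is nearly linear in $d$ and polynomial in $r$ and the condition number [3, 5, 6].

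Ghassemi, Sarwate and Goela [7] asked whether this success is a property of the objective itself. They excluded poor local minima through the restricted isometry property (RIP). Zilber and Nadler [8] observed that the resulting sample size is cubic in $d$ and reduced it to $O(d^2\log n)$. Two-sided RIP cannot go below order $d^2$ for rank-one measurements. McRae [9] recently showed that the upper half of RIP is needed only on one tangent space. He obtained a benign landscape from $O(rd\log d)$ measurements, each with fresh sub-Gaussian features.

Real data are not sampled in these ways. A user rates many items with the same feature vector, a few users supply most ratings, and users form communities that barely overlap. Without features, fixed patterns have been studied for identifiability [10], and pattern-dependent minimax rates are known for additive and rank-one matrices [11]. With features, there are generalization bounds for general sampling distributions, which measure the error under that same distribution [12]. We know of no landscape theorem, and no characterization of the optimal estimation error, for IMC with an arbitrary pattern.

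This paper gives both, in terms of the deletion number $m_\Omega(N)$. Theorem 1 shows that all second-order critical points are accurate, and are exact without noise. It applies whenever $m_\Omega(C\sqrt r\,d)\ge Cd(r+\log d)$, with no connectivity or expansion condition on the pattern. Even for independent Gaussian rank-one measurements, this improves the sample size in [9]. Theorem 4 places the minimax trace-norm risk between constant multiples of $\nu^2rd/m_\Omega(d/2)$ and $\nu^2rd/m_\Omega(Cd)$.

The main obstacle is dependence. The pattern may involve far fewer than $rd$ feature vectors, so a fixed matrix can be badly measured with probability much larger than $e^{-rd}$. The usual union bound over rank-$r$ matrices then fails. Its conclusion can fail too, as Proposition 1 shows. We replace it by a coupling that reveals the singular vectors gradually, so that the leading $k$ of them cost only $O(kd)$ bits, for all $k$ at once.

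## 2. PROBLEM MODEL

**Notation and Definitions.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the $k$ largest singular values is $\|B\|_{(k)}$. The first $k$ columns of $B$ form $B_{\le k}$, which is all of $B$ if $k$ is too large. We write $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $1\le r\le d$ and $\bar r=\max\{r,\lceil\log d\rceil\}$.

**Definition 1.** *A second-order critical point is a point where the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point.*

**Definition 2.** *For a set $\Omega$ of matrix positions and $N\ge0$, let*
$$m_\Omega(N)=\min_{|I|\le N,\ |J|\le N}\big|\{(i,j)\in\Omega: i\notin I,\ j\notin J\}\big|.$$
*An $(m,s)$-pattern is a set of $m$ positions with at most $s$ in each row and each column.*

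**Inductive Matrix Completion.** We observe
$$M_{ij}=x_i^TW^*y_j+\nu\xi_{ij},\qquad (i,j)\in\Omega,$$
where $x_i^T$ and $y_j^T$ are the rows of $X\in\mathbb R^{n_1\times d}$ and $Y\in\mathbb R^{n_2\times d}$.

**Assumption 1** (Side information and noise). *The entries of $X$ and $Y$ and the variables $\xi_{ij}$ are independent standard Gaussians.*

**Assumption 2** (Sampling model). *The set $\Omega$ is arbitrary and does not depend on $X$, $Y$ or $\xi$.*

The random orthonormal model of [7] is treated at the end of Section 4.

We first trim the pattern, in the spirit of [13]. This step uses only $\Omega$.

**Lemma 1.** *Let $N$ be a positive integer with $m_\Omega(N)\ge N$. One maximum-flow computation finds an $(m,s)$-pattern $H\subseteq\Omega$ with $m=sN\ge m_\Omega(N)/2$.*

*Proof.* Put $s=\lfloor m_\Omega(N)/N\rfloor$. Give each row and column capacity $s$ and each entry capacity one. A cut that uses rows $I$ and columns $J$ costs $s(|I|+|J|)$ plus the number of entries outside them. This is at least $sN$ if $|I|>N$ or $|J|>N$, and at least $m_\Omega(N)\ge sN$ otherwise. An integral flow of value $sN$ gives $H$. □

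For such a set $H$, define
$$\mathcal A(W)=\frac1{\sqrt m}(x_i^TWy_j)_{(i,j)\in H},\qquad \zeta=\frac{\nu}{\sqrt m}(\xi_{ij})_{(i,j)\in H}.$$
The factorized problem, which needs no regularizer, is
$$\min_{U,V\in\mathbb R^{d\times r}}f(U,V)=\ell(UV^T),\qquad \ell(W)=\frac1{2m}\sum_{(i,j)\in H}(x_i^TWy_j-M_{ij})^2.\tag{1}$$

## 3. GEOMETRIC ANALYSIS

Our main result on the landscape of (1) follows. Here and below, $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $N=\lceil C_0\sqrt r\,d\rceil$, suppose that $m_\Omega(N)\ge2C_0\bar rd$, and take $H$ from Lemma 1. Fix $W^*$ of rank at most $r$. With probability at least $1-3d^{-2}$, every second-order critical point of (1) satisfies*
$$\|UV^T-W^*\|_F^2\le C\,\frac{\nu^2rd}{m_\Omega(N)}.$$
*In particular, if $\nu=0$, then i) all local minima are global, ii) they satisfy $UV^T=W^*$, and iii) the Hessian has a negative eigenvalue at every other critical point.*

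*The same statements hold, with $m$ in place of $m_\Omega(N)$, for any fixed $(m,s)$-pattern $H$ with $m\ge C_0d\max\{\bar r,s\sqrt r\}$.*

The first part follows from the last part and Lemma 1. To prove the last part, we verify the hypotheses of the following deterministic theorem.

**Theorem 2** (McRae [9, Theorem 1.1], with no regularization). *Let $\operatorname{rank}W^*\le r$ and $0<\alpha\le\beta<6\alpha/(\sqrt5+2)$. Suppose that*

- *$\|\mathcal A(W-W^*)\|^2\ge\alpha\|W-W^*\|_F^2$ whenever $\operatorname{rank}W\le r$, and*
- *$\|\mathcal A(\Theta)\|^2\le\beta\|\Theta\|_F^2$ for all $\Theta$ of the form $AW^*+W^*B$.*

*Then every second-order critical point of (1) satisfies*
$$\|UV^T-W^*\|_F\le\frac{27\sqrt r\,\|\mathcal A^*(\zeta)\|}{6\alpha-(\sqrt5+2)\beta}.$$

The first hypothesis is the difficult one. It is part (b) of the next theorem. Part (a) needs less spread in the pattern and is used in Section 4.

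**Theorem 3.** *Let $H$ be an $(m,s)$-pattern. Each of the following holds with probability at least $1-e^{-d}$.*

*(a) If $m\ge C_0d\max\{\bar r,s\}$, then all $\Delta\in\mathbb R^{d\times d}$ satisfy*
$$\|\Delta\|_{(2r)}\le5\sqrt r\,\|\mathcal A(\Delta)\|+\tfrac18\|\Delta\|_*.$$

*(b) If $m\ge C_0d\max\{r,s\sqrt r\}$, then all $\Delta$ of rank at most $2r$ satisfy*
$$\|\mathcal A(\Delta)\|\ge0.95\,\|\Delta\|_F.$$

The proof uses three lemmas. The first says that the features remain close to independent Gaussians in any bases, even bases chosen after seeing them.

**Lemma 2.** *For all $\epsilon\in(0,1)$ and $\beta\ge1$ there is $D=D(\epsilon,\beta)$ with the following property. Condition $(X,Y)$ on an event of probability at least $e^{-\beta d}$, and let $P,Q$ be orthogonal $d\times d$ matrices that are measurable functions of $(X,Y)$. On a suitable probability space,*
$$XP=GR+E,\qquad YQ=G'R'+E',$$
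*where $G,G'$ are independent standard Gaussian matrices and $R,R'$ are orthogonal. For every $k\le d$,*
$$\|(R-I)_{\le k}\|_F^2\le\epsilon^2k\ \text{ almost surely},\qquad \mathbb E\|E_{\le k}\|_F^2\le Dkd,\tag{2}$$
*and the same bounds hold for $R'$ and $E'$.*

We use Talagrand's inequality [14]: a law $\mu$ can be coupled to the standard Gaussian law $\gamma$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|\gamma)$. The sequential use of such couplings is due to Marton [15]. Charging a data-dependent choice by its information content follows [16], and related transport bounds for the empirical distribution of projected data appear in [17]. Step 1 is a weak greedy algorithm in the sense of [18].

*Proof of Lemma 2.* **Step 1: a discrete basis adapted to $P$.** Let $A=P\operatorname{diag}(1,1/2,\dots,1/d)$. We construct orthonormal vectors $f_1,\dots,f_d$. Let $\Pi_t$ project onto the first $t$ of them, and put $A_t=(I-\Pi_t)A$ and $u_t=\|A_t\|_F^2$.

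Fix a $1/2$-net of the unit sphere of $\ker\Pi_t$ that has at most $5^d$ points and depends only on $\Pi_t$. Let $f_{t+1}$ be a net point within $1/2$ of a leading left singular vector of $A_t$. Then
$$u_{t+1}=u_t-\|A_t^Tf_{t+1}\|^2\le u_t-\tfrac12\|A_t\|^2.$$
Column $l$ of $A_t$ has norm at most $\min\{\|A_t\|,1/l\}$, so $u_t\le2\|A_t\|$. Hence $u_{t+1}\le u_t-u_t^2/8$, and $u_0\le2$ gives $u_t\le8/(t+4)$. The norms $\|A_t\|$ are nonincreasing, so
$$\tfrac t4\|A_t\|^2\le u_{\lfloor t/2\rfloor}\le16/t.$$
It follows that $\|(I-\Pi_t)P_{\le k}\|\le k\|A_t\|\le8k/t$.

Let $F=[f_1,\dots,f_d]$. Split the indices $t>k$ into the intervals $(2^jk,2^{j+1}k]$. For any matrix $B$ with $d$ columns, this gives
$$\|(BF^TP)_{\le k}\|_F\le\|B_{\le k}\|_F+8\sum_{j\ge0}2^{-j}\|B_{\le2^{j+1}k}\|_F.\tag{3}$$

**Step 2: a discrete approximation of $P^TF$.** Fix $\eta\in(0,1)$ and start from the orthogonal matrix $P^TF$. At stage $t$, its first columns have become $o_1,\dots,o_{t-1}$. Fix an $\eta$-net of the unit sphere orthogonal to them, with at most $(3/\eta)^d$ points. Choose a net point $o_t$ within $\eta$ of the current column $t$, and apply the plane rotation that takes this column to $o_t$.

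This rotation fixes the earlier columns and changes the matrix by at most $2\eta$ in trace norm. Two orthogonal matrices differ by at most $2$ in operator norm. Therefore $O=[o_1,\dots,o_d]$ satisfies
$$\|(O-P^TF)_{\le k}\|_F^2\le4\eta k.$$
Put $R=OF^TP$. Then $R-I=(O-P^TF)F^TP$, and (3) gives the first bound in (2) for $\eta=c\epsilon^2$. Construct $F',O',R'$ from $Q$ in the same way.

**Step 3: the coupling.** Let $\omega_t=(f_t,o_t,f'_t,o'_t)$ and $Z_t=(Xf_t,Yf'_t)$. Given $\omega_1,\dots,\omega_{t-1}$, the symbol $\omega_t$ lies in a known set of at most $e^{\beta'd}$ candidates, where $\beta'=2\log(15/\eta)$.

Compare the law of $(\omega_1,Z_1,\dots,\omega_k,Z_k)$ with the law in which each $\omega_t$ is uniform among its candidates and the $Z_t$ are independent standard Gaussians. For any fixed values of the symbols, the vectors $Xf_t$ and $Yf'_t$ are independent standard Gaussians before conditioning. So the first law has density at most $e^{\beta d+\beta'kd}$ with respect to the second.

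Let $\mu_t$ be the conditional law of $Z_t$ given $\omega_{\le t}$ and $Z_{<t}$. The chain rule for relative entropy gives
$$\sum_{t\le k}\mathbb E\,\mathrm{KL}(\mu_t\|\gamma)\le(\beta+\beta'k)d\qquad\text{for every }k.$$
Generate $\omega_1,Z_1,\omega_2,Z_2,\dots$ in order. Draw each $Z_t$ together with a pair $(z_t,z'_t)$ from the optimal coupling of $\mu_t$ and $\gamma$. The sequence determines $(X,Y)$ with the correct law. Given $\omega_t$ and everything generated earlier, $(z_t,z'_t)$ is standard Gaussian. By Talagrand's inequality, the matrix $B$ with columns $Xf_t-z_t$ satisfies
$$\mathbb E\|B_{\le k}\|_F^2\le2(\beta+\beta')kd.$$

Put $G=\sum_tz_to_t^T$ and $G'=\sum_tz'_to_t'^T$. For fixed matrices $L,L'$, successive conditioning shows that
$$\mathbb E\exp\Big(\mathrm i\langle L,G\rangle+\mathrm i\langle L',G'\rangle+\tfrac12\sum_t\big(\|Lo_t\|^2+\|L'o'_t\|^2\big)\Big)=1.$$
The sum equals $\|L\|_F^2+\|L'\|_F^2$. Hence $G$ and $G'$ are independent standard Gaussian matrices. Finally, $E=XP-GR=BF^TP$, so (3) and Minkowski's inequality give the second bound in (2). The same argument applies to $E'$. □

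The next lemma shows that disjoint complete blocks are the worst pattern for polynomial moments. It adapts the moment comparison of Bandeira and van Handel [19] to entries that share features.

**Lemma 3.** *Let $\Phi(x,y)$ be a matrix of polynomials with nonnegative coefficients, and put $\Phi_{ij}=\Phi(x_i,y_j)$. Let $Z_H$ be the sum over $(i,j)\in H$ of one of*
$$\Phi_{ij},\qquad\Phi_{ij}-\mathbb E\Phi_{ij},\qquad\Phi_{ij}\otimes e_j^T,\qquad\Phi_{ij}\otimes e_ie_j^T.$$
*Suppose that $H$ has at most $a$ entries per column, at most $b$ per row, and at most $hab$ in total. Let $K$ consist of $h$ complete $a\times b$ blocks on disjoint rows and columns. Then, for even $q$,*
$$\mathbb E\operatorname{tr}(Z_HZ_H^T)^{q/2}\le\mathbb E\operatorname{tr}(Z_KZ_K^T)^{q/2}.$$

*Proof.* Expand the trace over sequences of $q$ entries and apply Wick's formula. Centering removes exactly the pairings in which some factor is paired entirely within itself. The remaining pairings, and the vectors $e_i,e_j$, impose only equalities between row indices and between column indices. Thus the moment is
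$$\sum_{\pi,\pi'}c(\pi,\pi')\,n_H(\pi,\pi').$$
Here $\pi,\pi'$ are partitions of $\{1,\dots,q\}$, and $c(\pi,\pi')\ge0$ does not depend on $H$. The number $n_H(\pi,\pi')$ counts sequences in $H^q$ whose rows are constant on the classes of $\pi$ and whose columns are constant on the classes of $\pi'$.

Form the bipartite multigraph whose vertices are these classes and whose edges are the $q$ positions. Suppose it has $v$ components. Choose one entry for each component and extend along a spanning tree. This gives
$$n_H(\pi,\pi')\le|H|^va^{|\pi|-v}b^{|\pi'|-v}\le h^va^{|\pi|}b^{|\pi'|}=n_K(\pi,\pi').\qquad\square$$

We also use two standard Gaussian estimates [20]. If $\Gamma$ is an $n\times k$ standard Gaussian matrix, $B$ is fixed and $p\ge1$, then
$$\|B\Gamma\|_{L_p}\le C\big(\|B\|_F+\sqrt{k+p}\,\|B\|\big),\tag{4}$$
$$\|\Gamma^T\Gamma/n-I\|_{L_p}\le C\Big(\sqrt{\tfrac{k+p}n}+\tfrac{k+p}n\Big).\tag{5}$$

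**Lemma 4.** *Let $\theta\ge2$ be an integer, and let $H$ be an $(m,s)$-pattern with $m\ge\theta^6d\max\{\bar r,s\}$.*

*(i) Let $\mathcal T$ be the space of matrices supported on the union of the first $r$ rows and the first $r$ columns. With $q=2\theta\bar r$,*
$$\Big\|\sup_{\Theta\in\mathcal T,\ \|\Theta\|_F=1}\big|\|\mathcal A(\Theta)\|^2-1\big|\Big\|_{L_q}\le C/\theta.$$

*(ii) Let $T$ project onto the first $k\le2r$ coordinates, and let $S=\sum_H(x_i^TTy_j)e_ie_j^T$. Then*
$$\mathbb E\|S\|\le\frac{Cm}{\theta d},\qquad\mathbb E\|S^TX\|+\mathbb E\|SY\|\le\frac{Cm}{\theta\sqrt d},\qquad\mathbb E\|X^TSY-mT\|\le\frac{Cm}\theta.$$

*(iii) $\|\mathcal A^*(\zeta)\|_{L_{2\bar r}}\le C\nu\sqrt{d/m}$.*

*Proof.* Put $a=\theta^3\bar r$, $b=\theta^3d$ and $h=\lceil b/a\rceil$. Then $a\le b$, $ha\le2b$ and $hr\le2d$. By König's edge-coloring theorem, $H$ is a union of $s$ matchings. Cut these into at most $s+m/b\le2m/b$ matchings of size at most $b$, and group them $a$ at a time. We obtain at most $3m/(ab)$ pieces. Each has at most $ab$ entries, with at most $a$ in any row or column.

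We bound each piece by Lemma 3 and add the bounds. All comparison matrices below have rank at most $\max\{d^2,2b\}\le e^{Cq}$. So replacing a trace moment by an operator-norm moment costs only a constant factor in $L_q$. The same is true of a maximum over $h$ blocks.

(i) Let $\bar x_i,\bar y_j$ be the first $r$ coordinates of the features, and let $\tilde y_j$ be the remaining coordinates of $y_j$. On $\mathcal T$, the quadratic form $m\|\mathcal A(\cdot)\|^2$ has diagonal blocks
$$\sum_Hx_ix_i^T\otimes\bar y_j\bar y_j^T,\qquad\sum_H\bar x_i\bar x_i^T\otimes\tilde y_j\tilde y_j^T,$$
and off-diagonal block $\sum_Hx_i\bar x_i^T\otimes\bar y_j\tilde y_j^T$.

For the centered diagonal blocks, compare a piece with one complete $b\times a$ block and one complete $a\times b$ block, respectively. On a complete block the sum is a Kronecker product of two independent Wishart matrices. By (5), it differs from $abI$ by at most $Cab/\theta$ in $L_q$.

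For the off-diagonal block, compare with $h$ blocks of size $a\times a$, indexed by $l$. The sum becomes $\sum_l(X_l^T\bar X_l)\otimes(\bar Y_l^T\tilde Y_l)$. With $X$ and $\tilde Y$ denoting the stacked features of these blocks, its norm is at most
$$\|X\|\max_l\|\bar X_l\|\cdot\big\|\operatorname{diag}(\bar Y_1^T,\dots,\bar Y_h^T)\,\tilde Y\big\|.$$
By (4) and Hölder's inequality, its $L_q$ norm is at most
$$C\sqrt{ab}\,\sqrt{a(hr+d+q)}\le Cab/\theta.$$
Summing over the pieces proves (i).

(ii) On $h$ blocks of size $a\times a$, the matrix $S$ is block diagonal with blocks $X_lTY_l^T$. There (4) gives $\|S\|_{L_q}\le Ca$ and $\|X^TS\|_{L_q}\le Ca\sqrt b$. Summing over the pieces gives $Cm/b$ and $Cm/\sqrt b$. The bound on $SY$ is symmetric.

For the last estimate, write
$$X^TSY-mT=\sum_Hx_ix_i^TT(y_jy_j^T-I)+\sum_H(x_ix_i^T-I)T.$$
We decouple each sum. Inside an expected norm, Jensen's inequality lets us replace $y_jy_j^T-I$ by $y_jy_j^T-y'_jy_j'^T$, where $Y'$ is an independent copy of $Y$. A rotation of $(Y,Y')$ by $45^\circ$ turns this into $y'_jy_j^T+y_jy_j'^T$. So we may use $2y'_jy_j^T$ instead.

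The first sum then becomes $2X^TS'Y$, where $S'$ is built from $X$ and $Y'$. Its expected norm is at most $C\sqrt d\,\mathbb E\|X^TS\|$ by (4). Likewise, the second sum becomes $2X^T\Lambda X'T$, where $\Lambda$ is the diagonal matrix of row counts. Two applications of (4) bound its expected norm by $C\sqrt d(\sqrt{sm}+s\sqrt d)$. Both bounds are at most $Cm/\theta$.

(iii) We have $\mathcal A^*(\zeta)=\nu X^T\Xi Y/m$ with $\Xi=\sum_H\xi_{ij}e_ie_j^T$. By [19, Theorem 3.1], $\mathbb E\|\Xi\|\le C(\sqrt s+\sqrt{\log m})$. Put $p=2\bar r\le2d$. Gaussian concentration and $\log m\le\log d+m/d$ give $\|\Xi\|_{L_p}\le C\sqrt{m/d}$. Two applications of (4) now give
$$\|X^T\Xi Y\|_{L_p}\le C\sqrt d\,\big(\sqrt m+\sqrt d\,\|\Xi\|_{L_p}\big)\le C\sqrt{dm}.\qquad\square$$

*Proof of Theorem 3.* Let $k=\min\{2r,d\}$. Suppose that one of the two assertions fails with probability greater than $e^{-d}$. On the failure event, select a violating matrix $\Delta=P\Sigma Q^T$, with singular values $\sigma_1\ge\dots\ge\sigma_d$. A violation is a strict inequality, so we can select from a countable set and the selection is measurable.

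In each case we will round $\sigma$ upward to a nonincreasing vector $\rho$ that has at most $e^{Cd}$ possible values. We condition on failure and on the most likely value of $\rho$, and apply Lemma 2. For every matrix $S$ supported on $H$,
$$\begin{aligned}\sqrt m\,\|S\|_F\|\mathcal A(\Delta)\|&\ge\langle S,X\Delta Y^T\rangle\\&=\langle G^TSG',\Sigma'\rangle+\langle S^TGR,E'\Sigma\rangle+\langle SG'R',E\Sigma\rangle+\langle S,E\Sigma E'^T\rangle,\end{aligned}\tag{6}$$
where $\Sigma'=R\Sigma R'^T$. For nonnegative nonincreasing weights $c_l$, summation by parts in (2) gives
$$\sum_lc_l\|(R-I)e_l\|^2\le\epsilon^2\sum_lc_l,\qquad\mathbb E\sum_lc_l\|Ee_l\|^2\le Dd\sum_lc_l,\tag{7}$$
and likewise for $R',E'$. The weights may be random in the first inequality and must be deterministic in the second. It suffices to find an event of positive probability on which $\Delta$ is not a violation.

**Part (a).** Normalize $\|\Delta\|_*=1$ and take $\epsilon=1/32$. Round each $\sigma_l$ up to a multiple of $1/d$. Then $\sum_l\rho_l\le2$, and there are at most $8^d$ possible vectors $\rho$. By (7) and Cauchy–Schwarz, $\|\Sigma'-\Sigma\|_*\le2\epsilon$.

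Take $T$ and $S$ from Lemma 4(ii), built from $G$ and $G'$. Since $\mathbb E\|S\|_F^2=km$, we have $\|S\|_F\le3\sqrt{km}$ with probability at least $8/9$. By Markov's inequality, with positive probability we also have the estimates of Lemma 4(ii) without expectations, with a larger $C$, together with
$$\sum_l\sigma_l\big(\|Ee_l\|^2+\|E'e_l\|^2\big)\le CDd.$$
Here we used $\sigma_l\le\rho_l$ and (7). On this event,
$$\|E\Sigma\|_*+\|E'\Sigma\|_*\le C\sqrt{Dd},\qquad\|E\Sigma E'^T\|_*\le CDd.$$
Apply the duality of the operator and trace norms to each term of (6), and divide by $m$:
$$3\sqrt k\,\|\mathcal A(\Delta)\|\ge\langle T,\Sigma'\rangle-\frac{C(1+D)}\theta\ge\|\Delta\|_{(k)}-\frac1{16}-\frac{C(1+D)}\theta.$$
Choose $\theta$ so that the last term is at most $1/16$, and take $C_0\ge\theta^6$. Since $3\sqrt k\le5\sqrt r$, this contradicts the choice of $\Delta$.

**Part (b).** Normalize $\|\Delta\|_F=1$ and take $\epsilon=10^{-3}$. Round each $\sigma_l$ up to a multiple of $\epsilon/\sqrt k$. Then $\|\rho-\sigma\|\le\epsilon$, and there are at most $2^{k/\epsilon+2k}$ possible vectors $\rho$. Since $\epsilon$ and $D$ are now absolute, we absorb them into $C$.

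Put $T=\operatorname{diag}(\rho)/\|\rho\|$. Then $\|T-\Sigma\|_F\le2\epsilon$, and (7) gives $\|\Sigma'-\Sigma\|_F\le2\epsilon$. Hence $\langle T,\Sigma'\rangle\ge1-4\epsilon$.

Let $g_i,g'_j$ be the rows of $G,G'$, written as column vectors. For $(i,j)\in H$, set
$$t_{ij}=g_i^TTg'_j,\qquad S_{ij}=t_{ij}\mathbf 1\{|t_{ij}|\le1/\epsilon\}.$$
Then $\|S\|\le s/\epsilon$ and $\|S\|_F\le\sqrt m/\epsilon$. Also $\mathbb Et_{ij}^2=1$ and $\mathbb Et_{ij}^4\le9$, so $\mathbb E(t_{ij}-S_{ij})^2\le9\epsilon^2$. The entries of $g_ig_j'^T$ are orthonormal random variables. Bessel's inequality therefore gives
$$\|\mathbb E\,G^TSG'-mT\|_F\le3\epsilon m.\tag{8}$$

Let $\delta^2=d\max\{k,s\sqrt k\}/m\le2/C_0$. Let $\|B\|_{[k]}$ be the Euclidean norm of the $k$ largest singular values of $B$. This norm is at most $\min\{\|B\|_F,\sqrt k\|B\|\}$, and $|\langle B,\Theta\rangle|\le\|B\|_{[k]}\|\Theta\|_F$ when $\operatorname{rank}\Theta\le k$.

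Split $G=[G_1,G_2]$ and $G'=[G'_1,G'_2]$ after $k$ columns. The matrix $S$ is independent of $G_2$ and $G'_2$. Each column of $S$ meets at most $s$ rows of $G_1$, and these rows have expected squared operator norm at most $C(s+k)$. With (4), this gives
$$\mathbb E\|S^TG_1\|_F^2\le Cm(s+k),\qquad\mathbb E\|S^TG_2\|\le C(\sqrt m+s\sqrt d).$$
The same bounds hold on the other side. Hence
$$\mathbb E\|S^TG\|_{[k]}+\mathbb E\|SG'\|_{[k]}\le C\delta m/\sqrt d.\tag{9}$$

Next consider the four blocks of $G^TSG'$. The three blocks involving $G_2$ or $G'_2$ have mean zero. Integrating over $G'_2$ gives
$$\mathbb E\|G_1^TSG'_2\|_F\le\sqrt d\,\mathbb E\|S^TG_1\|_F\le C\delta m,$$
$$\sqrt k\,\mathbb E\|G_2^TSG'_2\|\le C\sqrt{kd}\,\mathbb E\|S^TG_2\|\le C\delta m.$$
The block $G_2^TSG'_1$ is symmetric to the first of these.

The block $G_1^TSG'_1$ is a sum of $m$ terms, each with expected squared Frobenius norm at most $k^2/\epsilon^2$. Terms that share neither a row nor a column are independent. By Bessel's inequality, the conditional mean of a term given one of its two feature vectors has expected squared norm at most $k/\epsilon^2$. This bounds the covariance of each of the at most $2ms$ ordered pairs that share a row or column. The total variance is thus at most $C(mk^2+msk)\le C\delta^2m^2$. Altogether,
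$$\mathbb E\|G^TSG'-\mathbb E\,G^TSG'\|_{[k]}\le C\delta m.\tag{10}$$

Finally, (7) with weights $\rho_l^2$ and $\rho_l$ gives
$$\mathbb E\|E\Sigma\|_F^2+\mathbb E\|E'\Sigma\|_F^2\le Cd,\qquad\mathbb E\|E\Sigma E'^T\|_*\le Cd\sqrt k.\tag{11}$$

Since $\mathbb E\|S\|_F^2\le m$, we have $\|S\|_F\le1.01\sqrt m$ with probability greater than $0.019$. With a larger $C$, the bounds (9)–(11) hold without the outer expectations except with probability $0.01$. On the intersection of these events, (6) and (8) yield
$$1.01\,\|\mathcal A(\Delta)\|\ge1-7\epsilon-C\delta-\frac{Csd\sqrt k}m\ge0.993-C\delta.$$
For large $C_0$, this contradicts $\|\mathcal A(\Delta)\|<0.95$. □

*Proof of Theorem 1.* Theorem 3(b) gives the first hypothesis of Theorem 2 with $\alpha=0.9$. By rotation invariance, we may assume that $W^*$ is supported on the leading $r\times r$ block. Its tangent space then lies in $\mathcal T$. For large $\theta$, Lemma 4(i) and Markov's inequality give the second hypothesis with $\beta=1.2$. Lemma 4(iii) gives $\|\mathcal A^*(\zeta)\|\le C\nu\sqrt{d/m}$. Each of these three events fails with probability at most $d^{-2}$. Since $6\alpha-(\sqrt5+2)\beta>0.3$, Theorem 2 completes the proof. □

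The factor $\sqrt r$ in Theorem 3(b) reflects a real effect. When the observations split into communities, small corrections made separately for each community can hide a rank-one matrix.

**Proposition 1.** *Let $H$ be an $(m,s)$-pattern with $m=sru$ that lies in $r$ blocks of size $u\times u$ on disjoint rows and columns, where $u\le d/2-2$. There is a matrix $\Delta$, depending on the features, with rank at most $r+1$ and $\|\Delta\|_F\ge1$, such that*
$$\mathbb E\|\mathcal A(\Delta)\|^2\le4\Big(\frac m{ds\sqrt r}\Big)^2.$$

*Proof.* Separate the first coordinates, writing $x_i=(p_i,\hat x_i)$ and $y_j=(q_j,\hat y_j)$. Let $\alpha_l$ be the minimum-norm solution of $\hat x_i^T\alpha_l=p_i$ over the rows of block $l$. Define $\beta_l$ from its columns in the same way. These vectors are independent and centered. The mean of an inverse Wishart matrix gives
$$\mathbb E\|\alpha_l\|^2=\mathbb E\|\beta_l\|^2=\frac u{d-u-2}\le\frac{2u}d.$$
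Let $\Delta=\operatorname{diag}\big(1,-\sum_l\alpha_l\beta_l^T\big)$. For $(i,j)$ in block $l$, the term $p_iq_j$ cancels, and
$$x_i^T\Delta y_j=-\sum_{l'\ne l}(\hat x_i^T\alpha_{l'})(\hat y_j^T\beta_{l'}).$$
Its second moment is at most $4ru^2/d^2$, which is the stated bound. □

Such patterns exist for every $s\le u$: take an $s$-regular pattern in each block. So the condition $m\ge C_0ds\sqrt r$ in Theorem 3(b) is optimal up to the constant.

## 4. STATISTICAL ANALYSIS

We now compare these errors with the best possible ones. For given features and $\nu>0$, define the minimax risks
$$\mathcal R_*=\inf_{\widehat W}\sup_{\operatorname{rank}W^*\le r}\frac1r\,\mathbb E_\xi\|\widehat W-W^*\|_*^2,\qquad\mathcal R_F=\inf_{\widehat W}\sup_{\operatorname{rank}W^*\le r}\mathbb E_\xi\|\widehat W-W^*\|_F^2.$$
The estimator may use the features and all entries of $\Omega$.

**Theorem 4.** *Let $\Omega$ be any pattern.*

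*i) If $m_\Omega(d/2)<rd/4$, both risks are infinite for all features. Otherwise, with probability at least $0.99$ over the features,*
$$\min\{\mathcal R_*,\mathcal R_F\}\ge c\,\frac{\nu^2rd}{m_\Omega(d/2)}.$$

*ii) Let $N=\lceil C_0d\rceil$ and suppose that $m_\Omega(N)\ge2C_0\bar rd$. With probability at least $1-2d^{-2}$ over the features,*
$$\mathcal R_*\le C\,\frac{\nu^2rd}{m_\Omega(N)}.$$
*The same statement holds for $\mathcal R_F$ with $N=\lceil C_0\sqrt r\,d\rceil$.*

*iii) In the setting of ii) with $N=\lceil C_0d\rceil$, take $H$ from Lemma 1. Let $\widehat W$ minimize $\ell(W)+\lambda\|W\|_*$, where $\lambda=C_1\nu\sqrt{d/m}$ and $C_1$ is a large absolute constant. With probability at least $1-2d^{-2}$, simultaneously for all $W^*$ of any rank,*
$$\|\widehat W-W^*\|_*\le C\nu r\sqrt{\frac d{m_\Omega(N)}}+8\sum_{l>r}\sigma_l(W^*).$$

The estimator in iii) solves one flow problem and one convex program, and it does not need to know $r$.

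*Proof.* i) Choose $I,J$ that attain $m_-=m_\Omega(d/2)$. Put $d'=\lceil d/2\rceil$ and $r'=\min\{r,d'\}$. Using only the deleted features, choose an $r'$-dimensional space $\mathcal U$ orthogonal to $\{x_i\}_{i\in I}$ and a $d'$-dimensional space $\mathcal V$ orthogonal to $\{y_j\}_{j\in J}$.

The matrices in $\mathcal L=\mathcal U\otimes\mathcal V$ have rank at most $r$, and $\mathcal L$ has dimension $p=r'd'\ge rd/4$. Only the $m_-$ surviving measurements can be nonzero on $\mathcal L$. Let $\mathcal F$ be the operator on $\mathcal L$ with quadratic form $\sum_\Omega(x_i^TWy_j)^2$. If $\mathcal F$ is singular, as it is when $m_-<p$, a whole line of targets produces the same data. Both risks are then infinite.

Otherwise, restrict the target to $\mathcal L$. Projecting an estimate onto $\mathcal L$ increases neither loss, and we obtain a Gaussian shift model. By Anderson's lemma, least squares is minimax in this model for every squared norm [21, Chapter 8]. Its error is $Z=\nu\mathcal F^{-1/2}\Gamma$, where $\Gamma$ is standard Gaussian on $\mathcal L$.

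The surviving features are independent of $\mathcal L$, so $\mathbb E\operatorname{tr}\mathcal F=m_-p$. Thus $\operatorname{tr}\mathcal F\le100m_-p$ with probability at least $0.99$. For such features, Jensen's inequality and norm duality give
$$\frac{\nu p}{10\sqrt{m_-}}\le\nu\operatorname{tr}\mathcal F^{-1/2}=\mathbb E\langle Z,\Gamma\rangle\le C\sqrt d\,\big(\mathbb E\|Z\|_*^2\big)^{1/2}.$$
This proves the bound on $\mathcal R_*$. The bound on $\mathcal R_F$ follows from $\|Z\|_F^2\ge\|Z\|_*^2/r$.

ii) Take $H$ from Lemma 1 and work on the event of Theorem 3(a), or of Theorem 3(b) for $\mathcal R_F$. Then $\ell$ is coercive on matrices of rank at most $r$, so it has a minimizer $\widehat W$ there. Its error $\Delta$ has rank at most $2r$, and $\ell(\widehat W)\le\ell(W^*)$ gives
$$\|\mathcal A(\Delta)\|^2\le2\|\mathcal A^*(\zeta)\|\,\|\Delta\|_*.$$
Theorem 3(a) gives $\|\Delta\|_*\le6\sqrt r\|\mathcal A(\Delta)\|$, and hence $\|\Delta\|_*\le72r\|\mathcal A^*(\zeta)\|$. Theorem 3(b) gives $\|\Delta\|_F\le4\sqrt r\|\mathcal A^*(\zeta)\|$. By Lemma 4(iii) and the inequalities of Jensen and Markov, $\mathbb E_\xi\|\mathcal A^*(\zeta)\|^2\le C\nu^2d/m$ with probability at least $1-d^{-2}$ over the features. Both claims follow.

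iii) With the stated probability, Theorem 3(a) holds and $\|\mathcal A^*(\zeta)\|\le\lambda/2$. Put $\Delta=\widehat W-W^*$ and $\tau=\sum_{l>r}\sigma_l(W^*)$. Mirsky's inequality gives
$$\|\widehat W\|_*\ge\sum_l|\sigma_l(W^*)-\sigma_l(\Delta)|\ge\|W^*\|_*+\|\Delta\|_*-2\|\Delta\|_{(r)}-2\tau.$$
Comparing the objective at $\widehat W$ and $W^*$, and then applying Theorem 3(a), we get
$$\begin{aligned}\tfrac12\|\mathcal A(\Delta)\|^2+\tfrac\lambda2\|\Delta\|_*&\le2\lambda\|\Delta\|_{(r)}+2\lambda\tau\\&\le10\lambda\sqrt r\,\|\mathcal A(\Delta)\|+\tfrac\lambda4\|\Delta\|_*+2\lambda\tau.\end{aligned}$$
The first term on the right is at most $\frac12\|\mathcal A(\Delta)\|^2+50r\lambda^2$. Therefore $\|\Delta\|_*\le200r\lambda+8\tau$. □

**Random orthonormal features.** If $n_1,n_2\ge C_0d$, Theorems 1, 3 and 4 also hold in the model of [7], with adjusted constants and additional failure probability $Ce^{-d}$. That model is obtained as $X_0=X(X^TX/n_1)^{-1/2}$, and similarly for $Y_0$. Except with that probability, the normalizing matrices are within $C/\sqrt{C_0}$ of the identity. This transfers the noise bound and every statement that is uniform over matrices.

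For the tangent-space bound we use the comparison argument of [22]. We have $\mathbb E[X\mid X_0]=c_1X_0$ with $c_1\ge1-C/\sqrt{C_0}$, and likewise for $Y$. The norm of $\mathcal A$ on $\mathcal T$ is convex in $X$ and in $Y$ separately. By Jensen's inequality, its $L_q$ bound grows by a factor of at most $1+C/\sqrt{C_0}$. Markov's inequality with $q=2\theta\bar r$ again gives $\beta=1.2$.

## 5. CONCLUSION

We showed that the good geometry of factorized IMC does not require random sampling. It is enough that a constant times $d(r+\log d)$ observations survive every deletion of order $\sqrt r\,d$ rows and columns. The number of survivors then controls the error of every local minimum. With a deletion budget of order $d$, it also determines the minimax risk in the trace norm.

Several questions remain open. Proposition 1 shows that $\sqrt r$ is needed for lower isometry, but we have not shown that it is needed for a benign landscape or for the Frobenius risk under Gaussian noise. For $r<\log d$, our sample threshold has $\log d$ in place of $r$. Our lower bound concerns the worst target for the given features, and a typical target can be recoverable from patterns with infinite worst-case risk, such as a few complete rows and columns [23]. Finally, we do not treat other feature distributions or patterns that depend on the features.
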